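# Random Forest Autoencoders Can Need Nearly as Many Latent Dimensions as Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The random forest autoencoder of Vu et al. (2025) stores a point as its leading diffusion coordinates under the forest kernel. Its decoding guarantees presuppose a lossless encoding. We show that, with $n$ samples from a two-dimensional plane, the first $n^{1-\epsilon}$ coordinates can miss a feature altogether. The bound holds for every splitting criterion and response, provided that a small fraction of the columns are candidates at each node, depth is logarithmic, and the number of trees and the leaf size grow as small powers of $n$. It covers decoders of moderate norm, including linear maps and neural networks. For midpoint splits and a smaller candidate fraction, it covers all decoders. Conversely, if leaves are not too small, twice the number of leaves per tree suffices to decode any bounded feature to the resolution of the leaves. For large centered forests with ample data, we find the exact exponent at which each feature becomes recoverable. One duplicated column already makes it positive.

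## 1 Introduction

An autoencoder is useful when a short code preserves most of its input. Vu et al. [1] build one from a random forest (RF). They encode with the leading eigenvectors of the RF kernel, and decode by integer programming, split relabeling, or nearest neighbors. Their guarantees assume a lossless encoder or a leaf assignment oracle, and place no bound on the latent dimension. The natural improvement would be a guarantee for a code whose length depends only on the intrinsic dimension of the data, or at least grows slowly with the sample size.

We show that no general guarantee of this kind exists. The obstacle is redundancy among the columns, which is also what makes a table compressible. Our contributions are: (1) We give planar data and a class of midpoint forests whose first $n^{1-\epsilon}$ coordinates are exactly independent of one feature. (2) We prove a lower bound of the same order for arbitrary splitting rules and decoders of moderate norm, under conditions on feature subsampling, depth, leaf size, and forest size. For balanced splits on randomly chosen columns, a polynomial bound persists without duplicated columns. (3) We prove a nearly matching upper bound for every forest whose leaves are not too small. (4) We derive the limiting compression-distortion curve of large centered forests.

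Sect. 2 reviews earlier work. Sects. 3 and 4 treat the encoder and the decoder, and Sect. 5 works out exact examples. Sects. 6 and 7 discuss limitations and conclude.

## 2 Background

Let $\mathbf x_1,\dots,\mathbf x_n$ be i.i.d. from $\mu$ on $\mathbb R^d$, with empirical measure $\mu_n$. The *mass* of a set is its $\mu$-measure. A forest has $B$ axis-aligned trees, and $A_b(\mathbf x)$ is the leaf of tree $b$ containing $\mathbf x$. Sums over $A$ run over the leaves of all trees, with multiplicity. For a scalar or vector function $f$ on the training points, let $\bar f_A$ be its average in $A$ (zero if $A$ is empty). The RF kernel acts by

$$Tf(\mathbf x)=\frac1B\sum_{b=1}^B\bar f_{A_b(\mathbf x)}.$$

Its restriction $\mathbf K$ to the training points is an average of orthogonal projections. Dagdoug et al. [2] study the associated Hilbert space. Vu and Watson [3] distill forests into their leading eigenvectors, on the explicitly unproved hypothesis that these retain most of the predictive signal. Our planar examples fall outside their bounded density assumption, and show that the hypothesis needs some such restriction.

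For a fixed closed manifold, finitely many Laplacian eigenfunctions give an embedding [4]. The number can be large: on a long strip, harmonics of the long side precede the first eigenfunction of the short side, and their count is about the aspect ratio. This *repeated eigendirection* problem [5, 6, 7] is the closest precedent for our results. In that literature the aspect ratio belongs to the data. We show that a forest creates its own, which can grow almost linearly in $n$ while the distribution stays fixed.

Niu [8] studies how repeated columns affect causal forests through the access to splits that accumulates along a path. The same mechanism drives our bounds. Centered forests are a standard model [9], and Iakovidis and Arcozzi [10] analyze their kernel by Fourier methods. We know of no earlier lower bound on the latent dimension of an RF autoencoder.

## 3 Encoding

Let $1=\lambda_0\ge\dots\ge\lambda_{n-1}\ge0$ be the eigenvalues of $\mathbf K$. Let $\psi_0=1,\psi_1,\dots,\psi_{n-1}$ be corresponding eigenvectors, orthonormal in $L^2(\mu_n)$, with ties resolved arbitrarily. The encoder of [1] with latent dimension $m<n$, extended to test points by the Nyström formula, is

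$$g_m(\mathbf x)=\big(T\psi_1(\mathbf x),\dots,T\psi_m(\mathbf x)\big).$$

This is the diffusion map at time $t=1$. Taking $t>1$ multiplies coordinate $l$ by $\lambda_l^{t-1}\le1$, which preserves all our lower bounds.

**Definition 3.1 (Redundant plane).** The *redundant plane* is the law of $\mathbf X=(U,\dots,U,V)\in\mathbb R^d$, where $U$ and $V$ are independent and uniform on $[0,1]$.

Two principal components encode these data exactly. Each node of a tree corresponds to a rectangle in the $(u,v)$ square.

**Definition 3.2 (Limited access).** A forest is *$p$-limited* if its trees are independent given the training data, and each node splits on the last column with probability at most $p$, given the training data and the splits at its ancestors.

The training data may include arbitrary labels or synthetic samples. A forest that draws $q$ candidate columns uniformly at each node is $(q/d)$-limited, whatever its splitting criterion. The common choice $q=\lfloor\sqrt d\rfloor$ gives $p\le d^{-1/2}$. Throughout, $d$ is fixed as $n\to\infty$. Proofs are in Appx. A.

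**Theorem 3.3 (Exact blindness).** *Fix $\epsilon\in(0,1/2)$ and $p\le2^{-8/\epsilon}$. On the redundant plane, grow a $p$-limited forest with $n^\epsilon\le B\le n$ trees. Suppose that every split halves its rectangle and every leaf has depth $\lceil(1-\epsilon)\log_2n\rceil$. Then, with probability tending to one, $g_m(\mathbf X)$ is a function of $U$ alone for all $m\le n^{1-2\epsilon}$.*

No decoder, including the three in [1], can then predict $V$ better than a constant.

The theorem covers the centered forest that picks each column with probability $1/d$, for large $d$. That forest has the properties that [1] requires of a partition: balanced splits, a positive probability for every column, and a diverging but sublinear number of leaves. Its leaves do resolve $V$, since their expected squared height at depth $k$ is $(1-3/(4d))^k\to0$. The information is lost when the spectrum is truncated.

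## 4 Decoding

Thm. 3.3 relies on splits that line up across trees and disconnect the kernel graph. Adaptive thresholds can connect the graph and leave faint traces of $V$ in the code. To handle them, we measure how strongly a decoder amplifies its input.

**Definition 4.1 (Gain).** A decoder $h:\mathbb R^m\to\mathbb R$ has *gain at most $G$* if some matrix $\mathbf M$ with $\lVert\mathbf M\rVert_F\le G$ satisfies

$$|h(\mathbf z)-h(\mathbf z')|\le\lVert\mathbf M(\mathbf z-\mathbf z')\rVert\quad\text{for all }\mathbf z,\mathbf z'.$$

An affine map has gain at most the norm of its slope. A feedforward network with 1-Lipschitz activations has gain at most the product of the Frobenius norms of its weight matrices. A $\Lambda$-Lipschitz map has gain at most $\Lambda\sqrt m$.

As in [1], distortion is the proportion of variance left unexplained on test data. For a feature $V$, put

$$D(V;m,G)=\inf_h\ \frac{\int(h\circ g_m-V)^2\,d\mu}{\operatorname{Var}(V)}\in[0,1].$$

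The infimum is over decoders of gain at most $G$. It is taken after training, so $h$ may depend on the whole sample and forest.

### 4.1 Arbitrary Splitting Rules

**Theorem 4.2 (Lower bound).** *Grow a $p$-limited forest on the redundant plane, with $p<1$. Let $\Omega$ be the event that every leaf has depth at most $k$ and mass in $[\ell/n,\,1/L]$. Put $\theta=(1-p)^k$. For an absolute constant $C$, all $1\le m<n$, and all $G\ge1$,*

$$\mathbb E\big[1-D(V;m,G)\big]\le\mathbb P(\Omega^c)+12e^{-\theta B/8}+\frac{CG}{\theta^{3/2}}\sqrt{\frac mL+\frac{d\log n}{\ell}}.$$

The proof compares two costs. At a typical point, a fraction of order at least $\theta$ of the trees never split on $V$. An eigenvector that depends substantially on $V$ therefore has $1-\lambda\gtrsim\theta$. Meanwhile, leaves are so narrow in $U$ that very many eigenvectors have a smaller value of $1-\lambda$, and these come first.

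**Corollary 4.3 (Nearly linear dimension).** *Fix $\epsilon\in(0,1/3)$, $c\ge1$, and $p\le\epsilon/(12c)$. On the redundant plane, grow a $p$-limited forest with $B\ge n^\epsilon$ trees and depth at most $c\log n$. The depth bound and the mass bounds below need only hold with probability tending to one.*

*(a) If all leaf masses are within a factor $c$ of $n^{\epsilon-1}$ and $m\le n^{1-2\epsilon}$, then $D(V;m,n^{\epsilon/5})\to1$ in probability.*

*(b) Suppose instead that all leaf masses are within a factor $c$ of $n^{-2/3}$ and $m\le n^{1/3-\epsilon}$. Add independent Gaussian noise of standard deviation $n^{-\epsilon/5}$ to each coordinate of the test code. Then the least distortion of $V$ over all decoders tends to one in probability.*

These conditions describe ordinary forests. Splits that send a fixed fraction of the observations to each child force logarithmic depth, and Lemma A.1 converts bounds on leaf counts into bounds on leaf masses. Nothing is assumed about the response. The conclusion holds even if the forest is trained to predict $V$ itself.

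### 4.2 Redundancy Without Duplicates

Identical columns are easy to remove, but a polynomial bound does not need them. Let $\mathbf U$ be uniform on the unit disc. Take as columns its projections on the directions with angles $\pi i/(d-1)$, $0\le i\le d-2$, together with an independent $V$ uniform on $[0,1]$. These data span three dimensions, and no column is a function of any other single column.

**Theorem 4.4 (Distinct columns).** *For each $\gamma\in(0,1/2]$ there are $c>0$ and $d_0$ such that the following holds for $d\ge d_0$. On the data above, grow trees independently given the sample, to depth $\lfloor\log n/(3\log(1/\gamma))\rfloor$. At each node, draw one column uniformly and independently, and choose any threshold that gives each child at least a fraction $\gamma$ of the parent's mass. If $B\ge n^c$ and $m\le n^c$, then $D(V;m,n^c)\to1$ in probability.*

### 4.3 A Matching Upper Bound

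Let $\bar L$ be the average number of leaves per tree. Let $\operatorname{diam}_j(A)$ be the diameter of the range of column $j$ on $A\cap\operatorname{supp}\mu$. The resolution of the forest in that column is measured by

$$w_j^2=\frac1B\sum_A\mu(A)\operatorname{diam}_j(A)^2.$$

**Theorem 4.5 (Upper bound).** *Let $\mu$ be any distribution on $[0,1]^d$. For an absolute constant $C_0$, the following holds with probability at least $1-1/n$. For every forest whose leaves have mass at least $C_0d\log n/n$, every $2\bar L\le m<n$, and every column $j$, some affine decoder $h$ of gain at most one satisfies*

$$\int(h\circ g_m-x_j)^2\,d\mu\le6w_j^2.$$

This dimension does not grow with the number of trees. In the setting of Cor. 4.3(a), any forest whose leaves resolve $V$ can be decoded from $O(n^{1-\epsilon})$ coordinates, while $n^{1-2\epsilon}$ coordinates explain a vanishing fraction of its variance at the permitted gain.

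## 5 Examples

For centered forests we can locate the transition exactly, without assuming that any split probability is small. Let $U_1,\dots,U_r$, $r\ge2$, be independent uniform factors on $[0,1]$. Each node independently picks factor $i$ with fixed probability $p_i>0$ and halves its range. If the columns are copies of the factors and are drawn uniformly, $p_i$ is the share of columns equal to $U_i$. Trees have depth $k$ and $L=2^k$ leaves.

Write $\mathrm{kl}(a\Vert p)=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}$ and $\beta_j=-\log(1-p_j)$. Define

$$a_i(\beta)=\min\{a\in[0,p_i]:\mathrm{kl}(a\Vert p_i)\le\beta\},\qquad\alpha_j=\sum_{i=1}^ra_i(\beta_j).$$

Then $\alpha_j=0$ exactly when $p_j$ is maximal.

**Theorem 5.1 (Exact thresholds).** *Fix $j$ and $\alpha\in(0,1)$. Let $k\to\infty$ with $n\ge L^{r+1}$, $B\ge k^2(1-p_j)^{-k}$, and $m=\lfloor L^\alpha\rfloor$.*

*(a) If $\alpha<\alpha_j$, then $D(U_j;m,L^c)\to1$ in probability for some $c>0$.*

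*(b) If $\alpha>\alpha_j$, then $D(U_j;m,1)\to0$ in probability.*

Suppose the conditions hold for all $j$ and $\alpha$ is not a threshold. With uniformly drawn columns, the distortion averaged over columns then tends to the staircase $\sum_{j:\alpha_j>\alpha}p_j$.

**One duplicate.** With $r$ independent columns, the average distortion vanishes for every $\alpha>0$. Now duplicate one column. For all sufficiently small $\alpha>0$, only that column is recovered, and the average distortion tends to $(r-1)/(r+1)$.

**The redundant plane.** Here the threshold for $V$ solves $H(\alpha)=(1-\alpha)\log(d-1)$, where $H$ is the binary entropy in nats.

| Columns | Threshold dimension for $V$ |
|---|---|
| $(U,V)$ | $L^{o(1)}$ |
| $(U,U,V)$ | $L^{0.227\ldots+o(1)}$ |
| $(U,U,U,U,V)$ | $L^{1/2+o(1)}$ |

As $d\to\infty$, the threshold satisfies $1-\alpha\sim e/d$. Thm. 4.2 gives the exponent $1-O(1/d)$ for these forests, so its loss in the exponent has the correct order.

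## 6 Discussion

A forest can predict well as long as each relevant feature is split often enough. Its diffusion map is more demanding, because it ranks features by their relative resolution. A constant imbalance in split probabilities compounds over logarithmically many levels into a polynomial imbalance in the spectrum. Selecting a subset of the leading eigenvectors, as in [6, 7], does not avoid our bounds unless the search extends past the dimensions they exclude.

Our results have three limitations. First, the lower bounds need leaf size and forest size to grow polynomially, though in Cor. 4.3(a) the exponent can be arbitrarily small. They do not cover fully grown trees or a fixed number of trees. Second, for arbitrary splitting rules we need either bounded gain or vanishing noise. The noiseless nearest neighbors decoder is covered only for midpoint splits, by Thm. 3.3. Third, the bounds rely on unequal access to the underlying factors. They do not preclude short codes when access is balanced.

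## 7 Conclusion

For decoders of moderate gain and leaves that are not too small, the worst-case latent dimension of an RF autoencoder is nearly the number of leaves per tree. This can be nearly the sample size, even for planar data. A guarantee for short codes must therefore restrict the distribution or change how the forest or its coordinates are chosen. Whether sampling groups of dependent columns, instead of individual columns, yields such a guarantee remains open.

## A Proofs

Write $\lVert\cdot\rVert_n$ and $\lVert\cdot\rVert_\mu$ for the norms of $L^2(\mu_n)$ and $L^2(\mu)$. The *energy* of $f$ is

$$\mathcal E(f)=\langle f,(\mathbf I-\mathbf K)f\rangle_n=\frac1B\sum_A\int_A\lVert f-\bar f_A\rVert^2d\mu_n.$$

With $\boldsymbol\psi=(\psi_1,\dots,\psi_m)^\top$, orthonormality gives

$$\lVert\mathbf M\boldsymbol\psi\rVert_n^2=\lVert\mathbf M\rVert_F^2,\qquad\mathcal E(\mathbf M\boldsymbol\psi)\le(1-\lambda_m)\lVert\mathbf M\rVert_F^2.\tag{1}$$

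**Lemma A.1 (Boxes).** *Let $\kappa=C_0d\log n/n$ for a suitable absolute constant $C_0$. On an event $\mathcal G$ of probability at least $1-1/n$, every axis-aligned box $R$ with $\max\{\mu(R),\mu_n(R)\}\ge\kappa$ satisfies $\mu(R)/2\le\mu_n(R)\le2\mu(R)$.*

*Proof.* Boxes induce at most $(2n+1)^{2d}$ subsets of any $2n$ points. By the relative deviation inequalities of Vapnik and Chervonenkis [11, Thm. 5.1], with probability at least $1-1/n$ all boxes satisfy

$$|\mu(R)-\mu_n(R)|\le\eta\sqrt{\max\{\mu(R),\mu_n(R)\}},\qquad\eta^2=\frac4n\big(2d\log(2n+1)+\log(8n)\big).$$

Choose $C_0$ so that $\kappa\ge4\eta^2$. ∎

Since $\mathcal G$ covers all boxes, it applies to leaves chosen from the data. The next lemma is a form of the easy direction of the higher-order Cheeger inequality [12].

**Lemma A.2 (Counting eigenvalues).** *Suppose a finite partition has $N\ge2m$ parts of empirical measure at least $\tau>0$. Call a leaf cut if its training points meet more than one part, and put $\chi=B^{-1}\sum_{A\text{ cut}}\mu_n(A)$. Then $1-\lambda_m\le2\chi/(N\tau)$.*

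*Proof.* Let $t_{AQ}$ be the fraction of the training points of $A$ that lie in part $Q$. Then

$$\sum_Q\mathcal E(1_Q)=\frac1B\sum_A\mu_n(A)\sum_Qt_{AQ}(1-t_{AQ})\le\chi.$$

The normalized indicators of the $N$ large parts are orthonormal. Ky Fan's minimum principle therefore gives $\sum_{l<N}(1-\lambda_l)\le\chi/\tau$. At least $N/2$ of these terms are at least $1-\lambda_m$. ∎

In the next three lemmas, a point is $(\mathbf U,V)$, where $V$ is uniform on $[0,1]$ and independent of $\mathbf U$.

**Lemma A.3 (Uninformative codes).** *Let $h$ and $\mathbf M$ be as in Def. 4.1. For any function $F$ and set $\mathcal U$, the distortion of $h$ for $V$ is at least $1-12\delta$, where*

$$\delta=\mu(\mathbf U\notin\mathcal U)+\int_{\mathbf U\in\mathcal U}\lVert\mathbf M(g_m-F(\mathbf U))\rVert\,d\mu.$$

*Proof.* Clip $h$ to $[0,1]$. This preserves the inequality in Def. 4.1 and does not increase the error. Then $\hat V=h\circ g_m$ is within $\delta$ of $h(F(\mathbf U))$ in $L^1(\mu)$. By independence,

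$$\operatorname{Cov}(\hat V,V)=\int\big(\hat V-h(F(\mathbf U))\big)(V-\tfrac12)\,d\mu\le\delta/2.$$

The squared error is at least $\operatorname{Var}(V)-2\operatorname{Cov}(\hat V,V)\ge1/12-\delta$. ∎

Call a leaf a *strip* if none of its ancestors splits on $V$. Let $Z(\mathbf u)$ count the strips containing $\mathbf u$. Given $\theta>0$, put $\mathcal U=\{\mathbf u:Z(\mathbf u)\ge\theta B/2\}$.

**Lemma A.4 (Strips).** *In a $p$-limited forest truncated at depth $k$, with $\theta=(1-p)^k$, each fixed $\mathbf u$ satisfies $\mathbb P(\mathbf u\notin\mathcal U)\le e^{-\theta B/8}$.*

*Proof.* Condition on the data. Follow $\mathbf u$ down a tree until it meets a leaf or a split on $V$. By successive conditioning, it meets a leaf first with probability at least $\theta$. Thus $Z(\mathbf u)$ is a sum of independent indicators with mean at least $\theta B$. Apply Chernoff's bound. ∎

**Lemma A.5 (Blindness at test points).** *Let $\nu B^2$ be the number of pairs of a leaf $A$ and a strip $S$ with $\mu(A\cap S)>0$. On $\mathcal G$, if all leaves have mass at least $\kappa$, then*

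$$\frac{1-D(V;m,G)}{12}\le\mu(\mathbf U\notin\mathcal U)+G\sqrt{\frac{8(1-\lambda_m)}\theta}+\frac G\theta\sqrt{32\kappa\nu}.$$

*Proof.* Fix $\mathbf M$ with $\lVert\mathbf M\rVert_F\le G$ and put $f=\mathbf M\boldsymbol\psi$. For $\mathbf u\in\mathcal U$, let $F(\mathbf u)$ be the average of $\bar{\boldsymbol\psi}_S$ over the strips containing $\mathbf u$. By the triangle inequality, the integral in Lemma A.3 is at most

$$\sum_{A,S}\omega_{AS}\lVert\bar f_A-\bar f_S\rVert,\qquad\omega_{AS}=\int_{A\cap S}\frac{1_{\mathcal U}(\mathbf u)}{BZ(\mathbf u)}\,d\mu\le\frac{2\mu(A\cap S)}{\theta B^2}.$$

The weights sum to at most one. We split the pairs by the mass of the box $A\cap S$.

*Large intersections.* Any vectors $\mathbf a_1,\dots,\mathbf a_B,\mathbf a$ satisfy $\sum_{b,b'}\lVert\mathbf a_b-\mathbf a_{b'}\rVert^2\le2B\sum_b\lVert\mathbf a_b-\mathbf a\rVert^2$. Take $\mathbf a_b=\bar f_{A_b(\mathbf x_i)}$ and $\mathbf a=f(\mathbf x_i)$, and average over $i$:

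$$\sum_{A,A'}\mu_n(A\cap A')\lVert\bar f_A-\bar f_{A'}\rVert^2\le2B^2\mathcal E(f).$$

If $\mu(A\cap S)\ge\kappa$, then $\omega_{AS}\le4\mu_n(A\cap S)/(\theta B^2)$. By Cauchy–Schwarz, these pairs contribute at most $\sqrt{8\mathcal E(f)/\theta}$. Eq. 1 gives the second term of the claim.

*Small intersections.* The remaining pairs have total weight at most $2\kappa\nu/\theta$. Also,

$$\sum_{A,S}\omega_{AS}\lVert\bar f_A-\bar f_S\rVert^2\le\frac4{\theta B^2}\sum_{A,A'}\mu(A\cap A')\big(\lVert\bar f_A\rVert^2+\lVert\bar f_{A'}\rVert^2\big)=\frac8{\theta B}\sum_A\mu(A)\lVert\bar f_A\rVert^2.$$

By $\mu(A)\le2\mu_n(A)$, Jensen's inequality, and Eq. 1, this is at most $16G^2/\theta$. Cauchy–Schwarz gives the third term. ∎

**Lemma A.6 (Linear decoding).** *Suppose every leaf satisfies $0<\mu(A)\le2\mu_n(A)$, and set $\lambda_n=0$. If $\lambda_{m+1}<1$ and $y$ takes values in $[0,1]$, some affine $h$ of gain at most one satisfies*

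$$\lVert h\circ g_m-Ty\rVert_\mu^2\le\frac{2\mathcal E(y)}{1-\lambda_{m+1}}.$$

*Proof.* Expand $y=\sum_lc_l\psi_l$ and take $h(\mathbf z)=c_0+\sum_{l=1}^mc_lz_l$. Its gain is at most $\lVert y\rVert_n\le1$. With $e=\sum_{l>m}c_l\psi_l$, we have $Ty-h\circ g_m=Te$. Jensen's inequality gives

$$\lVert Te\rVert_\mu^2\le\frac1B\sum_A\mu(A)\bar e_A^2\le2\lVert e\rVert_n^2.$$

Finally, $\mathcal E(y)\ge(1-\lambda_{m+1})\lVert e\rVert_n^2$. ∎

### A.1 Proof of Thm. 3.3 (Exact blindness)

Let $k$ be the depth and put $a=\lceil(\epsilon/2)\log_2n\rceil$. For large $n$ we have $2^k\le n$ and $\theta=(1-p)^k\ge4^{-pk}\ge n^{-\epsilon/2}$. Each of the following holds with probability tending to one.

(i) *Every path has fewer than $a$ splits on $V$.* A fixed path violates this with probability at most $\binom kap^a\le2^kn^{-4}$. There are $B2^k$ paths, so the failure probability is at most $1/n$.

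(ii) *Every dyadic rectangle of width $2^{-k}$ and height one is a leaf of some tree.* By Lemma A.4, the failure probability is at most $2^ke^{-\theta B/8}$.

(iii) *Every dyadic cell of width $2^{-k}$ and height $2^{-a}$ contains a training point.* There are at most $4n^{1-\epsilon/2}$ cells, and each is empty with probability at most $\exp(-n^{\epsilon/2}/4)$.

By (i), each leaf lies in one of the $2^{k-a}$ dyadic rectangles of width $2^{a-k}$ and height one. Their indicators have zero energy and are nonzero by (iii). Since $2^{k-a}>n^{1-2\epsilon}$ for large $n$, we have $\lambda_m=1$. Hence $\boldsymbol\psi$ is constant on the training points of each leaf.

Take a test point $(u,v)$, and let $S$ be the leaf from (ii) containing it. By (i), any leaf $A$ containing $(u,v)$ contains its whole cell from (iii). So $A$ and $S$ share a training point, and $\bar{\boldsymbol\psi}_A=\bar{\boldsymbol\psi}_S$. Averaging over trees gives $g_m(u,v)=\bar{\boldsymbol\psi}_S$, which depends only on $u$. ∎

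### A.2 Proof of Thm. 4.2 (Lower bound)

We may assume $m\le L/3$ and $\kappa\le\ell/n\le1/L$. Otherwise the claim is trivial for large $C$. Truncate all trees at depth $k$, which changes nothing on $\Omega$.

*Total width.* Write each node as $I\times J$ in the $(u,v)$ square, and put $W=B^{-1}\sum_A|I_A|$. A split on $U$ preserves the total width of a tree's cells. A split on $V$ adds the width of the node, which is determined by its ancestors. Each level therefore multiplies the expected total by at most $1+p$, and

$$\mathbb EW\le(1+p)^k\le1/\theta.\tag{2}$$

For the next two steps, work on $\Omega\cap\mathcal G$.

*Eigenvalues.* Partition the $u$-axis at the points $(s+i)/(2m+1)$, $0\le i\le2m$, with $s$ uniform on $[0,1]$. There are $2m$ full intervals. Each has mass at least $1/(3m)\ge\kappa$, and hence empirical measure at least $1/(6m)$.

A leaf $A$ is cut with probability at most $3m|I_A|$, and $\mu_n(A)\le2/L$. Some $s$ thus gives $\chi\le6mW/L$. By Lemma A.2,

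$$1-\lambda_m\le36mW/L.$$

*Intersections.* The strips of one tree are disjoint and have width at least $\ell/n$. A leaf $A$ meets at most $2+n|I_A|/\ell$ of them. Since $|I_A|\ge\mu(A)\ge\ell/n$, this is at most $3n|I_A|/\ell$. Hence $\nu\le3nW/\ell$.

Insert both bounds into Lemma A.5 and take expectations, using Lemma A.4, Eq. 2, and Jensen's inequality:

$$\mathbb E[1-D]\le\mathbb P(\Omega^c)+\frac1n+12e^{-\theta B/8}+\frac{12G}\theta\sqrt{\frac{288m}L}+\frac{12G}{\theta^{3/2}}\sqrt{\frac{96\kappa n}\ell}.$$

As $\ell\le n$, the term $1/n$ can be absorbed into the last one. ∎

### A.3 Proof of Cor. 4.3 (Nearly linear dimension)

With $k=\lfloor c\log n\rfloor$, we have $\theta\ge e^{-2pk}\ge n^{-\epsilon/6}$. Thus $\theta B\to\infty$ and $\theta^{-3/2}\le n^{\epsilon/4}$.

(a) Take $\ell=n^\epsilon/c$ and $L=n^{1-\epsilon}/c$. The last term in Thm. 4.2 is $O(n^{\epsilon/5+\epsilon/4-\epsilon/2}\sqrt{\log n})=O(n^{-\epsilon/20}\sqrt{\log n})$.

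(b) Clip the decoder $h$ to $[0,1]$. Let $\sigma=n^{-\epsilon/5}$ and $\tilde h(\mathbf z)=\mathbb Eh(\mathbf z+\sigma\boldsymbol\xi)$, with $\boldsymbol\xi$ standard Gaussian. By Jensen's inequality, the noiseless error of $\tilde h$ is at most the noisy error of $h$.

The derivative of $\tilde h$ along a unit vector $\mathbf e$ is $\sigma^{-1}\mathbb E[h(\mathbf z+\sigma\boldsymbol\xi)\langle\boldsymbol\xi,\mathbf e\rangle]$, which is at most $1/\sigma$ in absolute value. So $\tilde h$ has gain at most $\sqrt m/\sigma$. Apply Thm. 4.2 with $\ell=n^{1/3}/c$ and $L=n^{2/3}/c$. Its last term is again $O(n^{-\epsilon/20}\sqrt{\log n})$. ∎

### A.4 Proof of Thm. 4.4 (Distinct columns)

Each node is a product $R\times J$, with $R$ a convex subset of the disc. Splits in random directions are known to shrink cells [13]. We give a planar argument that permits any balanced threshold.

*One split.* Let $R$ have diameter $\delta$. Suppose the column's direction $\mathbf e$ is within $\pi/3$ of a line realizing the diameter. For $d\ge8$, this happens with probability at least $1/2$. The width $w$ of $R$ along $\mathbf e$ is then at least $\delta/2$.

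If the longest chord perpendicular to $\mathbf e$ has length $t$, convexity gives $\operatorname{area}(R)\ge wt/2$. A child's area is at most $t$ times its width along $\mathbf e$, so both children have width at least $\gamma\delta/4$. Each child's support function is therefore smaller than the parent's by at least $\gamma\delta/4$ at $\mathbf e$ or at $-\mathbf e$.

Placing the origin in the child shows that the difference of the support functions is $2\delta$-Lipschitz in the angle. It is also nonnegative, so its integral is at least $\gamma^2\delta/32$. By Cauchy's formula, perimeter is the integral of the support function and is at most $\pi\delta$. Both children thus have perimeter at most $1-\gamma^2/(32\pi)$ times the parent's.

*The forest.* Other splits do not increase perimeter. At the prescribed depth $k$, the quantity $P=B^{-1}\sum_A\mu(A)\operatorname{per}(R_A)$ therefore satisfies

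$$\mathbb EP\le2\pi\big(1-\gamma^2/(64\pi)\big)^k=O(n^{-5c})$$

for some $c=c(\gamma)\in(0,1/20]$. Take $d\ge2/c$. The forest is $(1/d)$-limited, and $\theta=(1-1/d)^k\ge n^{-c/2}$. Leaves have mass at least $\gamma^k\ge n^{-1/3}$, and $\nu\le4^k\le n^{2/3}$.

Cut the disc along the lines $u_1=-1/2+(s+i)/(2m+1)$, $0\le i\le2m$. The $2m$ inner parts are boxes in column space, each of mass at least $1/(6m)$. On $\mathcal G$, for large $n$, averaging over $s$ as in Appx. A.2 gives a partition with $\chi\le6mP$. Lemma A.2 then gives $1-\lambda_m\le72mP$.

The three terms in Lemma A.5 are now $o_P(1)$ by Lemma A.4, $O_P(n^{-3c/4})$, and $O(n^{3c/2-1/6}\sqrt{\log n})$. All tend to zero. ∎

### A.5 Proof of Thm. 4.5 (Upper bound)

Work on $\mathcal G$. Each tree contributes a projection whose rank is its number of leaves, so $\operatorname{tr}\mathbf K=\bar L$. Hence $\lambda_{m+1}\le\bar L/(m+2)\le1/2$.

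Let $y$ be column $j$. A variable with range of length $\delta$ has variance at most $\delta^2/4$, and $\mu_n(A)\le2\mu(A)$. Thus $\mathcal E(y)\le w_j^2/2$, and Lemma A.6 gives $\lVert h\circ g_m-Ty\rVert_\mu\le\sqrt2\,w_j$. Jensen's inequality gives $\lVert Ty-x_j\rVert_\mu\le w_j$. Finally, $(1+\sqrt2)^2<6$. ∎

### A.6 Proof of Thm. 5.1 (Exact thresholds)

Put $\theta=e^{-k\beta_j}$. Divide $[0,1]^r$ into $L^r$ cells of side $1/L$. Since $n\ge L^{r+1}$, Chernoff's bound gives $\mu/2\le\mu_n\le2\mu$ on every cell, with probability at least $1-2L^re^{-L/8}$. Work on this event. Let $\mathcal H$ be the space of functions constant on cells, which are determined by their training values. It contains the range of $T$, and so every eigenvector with positive eigenvalue.

Let $\rho_{i,s}(\mathbf u)$ be the fraction of trees whose path to $\mathbf u$ has at most $s$ splits on factor $i$. Then

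$$B\rho_{i,s}(\mathbf u)\sim\operatorname{Bin}(B,\pi_{i,s}),\qquad\pi_{i,s}=\mathbb P\big(\operatorname{Bin}(k,p_i)\le s\big).$$

Let $\Pi_{i,s}$ average a function over the dyadic interval of length $2^{-s}$ containing $u_i$, with the other factors fixed. These operators are commuting orthogonal projections in $L^2(\mu)$.

A leaf $A$ with at most $s$ splits on factor $i$ is a union of the segments over which $\Pi_{i,s}$ averages. For $f\in\mathcal H$ it therefore satisfies

$$\int_A\lVert f-\Pi_{i,s}f\rVert^2d\mu\le\int_A\lVert f-\bar f_A\rVert^2d\mu\le2\int_A\lVert f-\bar f_A\rVert^2d\mu_n.$$

Summing over such leaves gives $\int\rho_{i,s}\lVert f-\Pi_{i,s}f\rVert^2d\mu\le2\mathcal E(f)$.

Suppose $\pi_{i,s}\ge\Delta\ge\theta$. Since $B\theta\ge k^2$, Chernoff's bound gives $\rho_{i,s}\ge\Delta/2$ on all cells, except with probability $L^re^{-k^2/8}\to0$. In that case,

$$\lVert f-\Pi_{i,s}f\rVert_\mu^2\le4\mathcal E(f)/\Delta\qquad\text{for all }f\in\mathcal H.\tag{3}$$

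**(a) Below the threshold.** The functions $a_i$ are continuous. Choose $\beta>\beta_j$ with $\sum_ia_i(\beta)>\alpha$, and put $s_i=\lfloor ka_i(\beta)\rfloor$. Partition the cube into dyadic boxes with sides $2^{-s_i}$. For large $k$ there are $N\ge2m$ boxes, each of empirical measure at least $1/(2N)$.

A leaf is cut only if it has fewer than $s_i$ splits on some factor $i$. This is impossible when $s_i=0$. Otherwise $\mathrm{kl}(a_i(\beta)\Vert p_i)=\beta$, and Chernoff's bound gives $\pi_{i,s_i-1}\le e^{-k\beta}$. Lemma A.2 yields

$$1-\lambda_m\le4\chi=O_P(e^{-k\beta}).$$

Let $f=\mathbf Mg_m$ with $\lVert\mathbf M\rVert_F\le G$. On the training points, $f=\mathbf M\operatorname{diag}(\lambda_1,\dots,\lambda_m)\boldsymbol\psi$, so $\mathcal E(f)\le(1-\lambda_m)G^2$ by Eq. 1. Since $\pi_{j,0}=\theta$, Eq. 3 gives, uniformly in $\mathbf M$,

$$\lVert\mathbf M(g_m-\Pi_{j,0}g_m)\rVert_\mu^2=O_P\big(G^2e^{-k(\beta-\beta_j)}\big).$$

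This vanishes for $G=L^c$ with $2c\log2<\beta-\beta_j$. The function $\Pi_{j,0}g_m$ does not depend on $U_j$, so Lemma A.3 proves (a).

**(b) Above the threshold.** Choose $0<\beta<\beta_j$ with $\sum_ia_i(\beta)<\alpha$, and put $s_i=\lceil ka_i(\beta)\rceil$. For large $k$ we have $a_i(\beta)\le s_i/k\le p_i$. The standard bound

$$\mathbb P(\operatorname{Bin}(k,p)=s)\ge\frac{e^{-k\,\mathrm{kl}(s/k\Vert p)}}{k+1}$$

then gives $\pi_{i,s_i}\ge\Delta:=e^{-k\beta}/(k+1)\ge\theta$.

The projection $\Pi=\prod_i\Pi_{i,s_i}$ has rank $2^{\sum_is_i}\le m$ for large $k$. If $\lambda_{m+1}>0$, the span of $\psi_0,\dots,\psi_{m+1}$ lies in $\mathcal H$ and contains a nonzero $f$ with $\Pi f=0$. Commuting projections satisfy $I-\Pi\preceq\sum_i(I-\Pi_{i,s_i})$, as in the Efron–Stein inequality. By Eq. 3,

$$\lVert f\rVert_n^2\le2\lVert f\rVert_\mu^2\le\frac{8r}\Delta\mathcal E(f)\le\frac{8r}\Delta(1-\lambda_{m+1})\lVert f\rVert_n^2.$$

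Hence $1-\lambda_{m+1}\ge\Delta/(8r)$. This also holds if $\lambda_{m+1}=0$.

Fix an integer $a\ge1$, and let $y$ round $U_j$ to the midpoint of its dyadic interval of length $2^{-a}$. Then $y$ is constant on each leaf with at least $a$ splits on factor $j$. With $\zeta=\int\rho_{j,a-1}\,d\mu$, it follows that

$$\mathcal E(y)\le2\zeta,\qquad\lVert Ty-y\rVert_\mu^2\le\zeta,\qquad\mathbb E\zeta=\pi_{j,a-1}=O(k^{a-1}\theta)=o(\Delta).$$

Lemma A.6 gives a decoder of gain at most one with $\lVert h\circ g_m-y\rVert_\mu=o_P(1)$. Since $\lVert y-U_j\rVert_\mu^2=4^{-a}/12$, we obtain $D(U_j;m,1)\le4^{-a}+o_P(1)$. As $a$ is arbitrary, (b) follows. ∎
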